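\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\uno}{\mathbf 1}
\newcommand{\Tb}{T^{\flat}}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{The Ideal Circulant Matrices with an arbitrary first row}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine all ideal circulant $0,1$ matrices, with no assumption on the first row. Once repeated rows and columns are removed, the blocks of such a matrix are copies of $(1)$, $C_6^3$, $C_9^3$, $C_8^4$ or $C_m^2$ with $m\geq4$ even. Thus the list that Cornu\'ejols and Novick obtained for consecutive ones is complete for all circulants. The proof combines the structure of tilings of cyclic groups with an extension of the $(s+1)$-inequalities of $Q(C_{sk}^k)$.
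\end{abstract}

\section{Introduction}

For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c$, the \emph{weighted set covering problem} is
\[
\min\{c^Tx : Ax\geq \uno,\ x\in\{0,1\}^n\}.
\]
Let $Q(A)$ be the convex hull of its feasible points, the \emph{covers} of $A$, and let $Q_R(A)=\{x\in[0,1]^n: Ax\geq\uno\}$. The matrix is \emph{ideal} if the two polytopes coincide. Recognizing ideal matrices is co-NP-complete \cite{DFZ}.

In 1994 Cornu\'ejols and Novick \cite{CN} determined which of the circulant matrices $C_n^k$, with $k$ consecutive ones in each row, are ideal. Later work described $Q(C_n^k)$ in the nonideal case. Bianchi, Nasini and Tolomei \cite{BNT} showed that the non boolean facets of $Q(C_{sk}^k)$, for $s=2,3$, are given by \emph{$(s+1)$-inequalities}
\begin{equation}\label{splus}
2\sum_{i\in W}x_i+\sum_{i\notin W}x_i\geq s+1,
\end{equation}
where $W$ meets every minimum cover once. Together with Torres, they then described $Q(A)$ whenever the rows of $A$ are cyclic intervals \cite{BNTT}, and characterized the circulant minors of such matrices \cite{BNTT2}.

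All these results depend on the ones being consecutive. For a general first row, the closest result we know is the classification of balanced Cayley graphs of abelian groups by Morris, Spiga and Webb \cite{MSW}. Balancedness is stronger than idealness and passes to all submatrices. Idealness passes only to minors, and the minors of a dense circulant matrix are hard to control.

In this paper we prove that there are no further ideal circulants (Theorem \ref{main}). A circulant $0,1$ matrix is ideal if and only if, after removing repeated rows and columns, it is isomorphic to a block diagonal matrix whose blocks are $(1)$ or ideal matrices $C_m^j$.

The minimum covers of an ideal circulant matrix are tilings of $\Z_n$, and they generate all fractional tilings, known as weak tilings \cite{KLMS}. In section 3 we use this to find a standard tiling and to study how its parts can be shifted. In section 4 we show that all tilings have a common period. This period yields many inequalities (\ref{splus}). In section 5 we prove that, if the rows have at least four ones, they force the first row to be an arithmetic progression. Section 6 completes the classification.

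\section{Notation, definitions and first results}

Let $G=\Z_n$ and let $H_m$ be its subgroup of order $m$. We identify subsets of $G$ with their incidence vectors. We write $X^g$ for the unit vector at $g$ and $|f|$ for the sum of the entries of $f$. Products of vectors are convolutions. The \emph{image} of a vector under a map is obtained by adding its entries over the fibers. The stabilizer of $U\subseteq G$ is $L(U)=\{g: U+g=U\}$.

Given $\emptyset\neq S\subseteq G$, the \emph{circulant matrix} $A(S)$ has as columns the translates $S+g$, which we call \emph{tiles}. Hence $A(S)x=Sx$. We put $k=|S|$ and $s=n/k$, and we say that $S$ is \emph{ideal} if $A(S)$ is. Idealness is preserved by taking \emph{minors}, that is, by fixing variables to $0$ or $1$.

Passing to $G/L(S)$ removes repeated rows and columns. If $S$ lies in a coset of a proper subgroup, then $A(S)$ is block diagonal with equal circulant blocks. So it suffices to study \emph{reduced} sets, those for which $L(S)=\{0\}$ and $S-S$ generates $G$.

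A set is \emph{elementary} if it is a translate of
\[
L+\{0,d,\dots,(j-1)d\},
\]
where $L$ is a subgroup and either $j=1$, or the order $m$ of $d$ modulo $L$ satisfies
\begin{equation}\label{types}
(m,j)\in\{(6,3),(9,3),(8,4)\}\qquad\text{or}\qquad j=2,\ m\geq4\text{ even}.
\end{equation}
Its stabilizer is $L$. We call $j$ its \emph{length} and $(m,j)$ its \emph{type}.

\begin{theorem}[\cite{CN}]\label{cn}
For $2\leq j\leq m-1$, the matrix $C_m^j$ is ideal if and only if (\ref{types}) holds.
\end{theorem}

A \emph{tiling} is a set $T$ with $ST=\uno$. The tilings are the integer points of $F=\{x\geq0: Sx=\uno\}$, which is a face of $Q_R(A(S))$ containing $\frac1k\uno$.

\begin{remark}\label{face}
If $S$ is ideal, every point of $F$ is a convex combination of tilings contained in its support. In particular, tilings exist, and their differences span the kernel of $A(S)$.
\end{remark}

Write $G=\bigoplus_pG_p$ with $G_p=\Z_{p^{e_p}}$. The \emph{$p$-coordinate} of an element is its residue modulo $p^{e_p}$. For a character $\chi$, let $\hat f(\chi)=\sum_g f(g)\chi(g)$. Then $Sf$ is constant if and only if $\hat S\hat f$ vanishes on all nontrivial characters. For rational $f$, whether $\hat f(\chi)=0$ depends only on the order of $\chi$.

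The next facts are due to Sands \cite{Sands}, Coven and Meyerowitz \cite[Lemma 2.1]{CM} and, for $\nu=1$, Tijdeman \cite{Tij}, respectively.

\begin{lemma}\label{known}
Let $T$ be a tiling.
\begin{enumerate}
\item No nonzero element of $T-T$ has the same order as an element of $S-S$.
\item For each prime power $p^\alpha>1$ dividing $n$, exactly one of $\hat S,\hat T$ vanishes on the characters of order $p^\alpha$. The number of $\alpha$ for which $\hat S$ vanishes is the exponent of $p$ in $k$.
\item Let $e,f$ be nonnegative integer vectors on a cyclic group with $ef=\nu\uno$, and let $p>\nu>0$ be a prime not dividing $|f|$. If $f'$ is the image of $f$ under multiplication of the $p$-coordinate by $p$, then $ef'=\nu\uno$.
\end{enumerate}
\end{lemma}

We call item 1 \emph{Sands' condition}. The usual proof of item 3 works for every $\nu<p$. The image $f''$ of $f$ under $g\mapsto pg$ satisfies $ef''\equiv ef^p\equiv\nu\uno\pmod p$. So the entries of $ef''$ are at least $\nu$, and their average is $\nu$. Finally, $f'$ and $f''$ differ by an automorphism of the group.

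A \emph{slab of $f$ modulo $p^\beta$} is the restriction $f_j$ of $f$ to a residue class $j$ modulo $p^\beta$, where $0\leq\beta\leq e_p$. Two slabs are \emph{siblings} if their classes agree modulo $p^{\beta-1}$.

\begin{lemma}\label{slab}
Let $f$ be rational with $Sf$ constant, and let $f_j$ be a slab modulo $p^\beta$. Then $Sf_j$ is invariant under $p^\beta\in G_p$. If $\beta\geq1$ and some sibling of $f_j$ is zero, then $Sf_j$ is invariant under $p^{\beta-1}\in G_p$.
\end{lemma}

\begin{proof}
Let $\chi=\zeta\psi$ be a nontrivial character with $\hat S(\chi)\neq0$, where $\zeta$ has order $p^\gamma$ and $\psi$ has order prime to $p$. Then $\hat f(\chi)=0$. If $\gamma>\beta$, the numbers $\zeta(i)$, $0\leq i<p^\beta$, are linearly independent over $\Q(\zeta(p^\beta),\psi)$. Hence $\hat f_j(\chi)=0$, which proves the first assertion.

If $\gamma=\beta$, the same argument for $\beta-1$ gives $\sum_i\zeta(i)\hat f_i(\psi)=0$, where $f_i$ runs over the $p$ siblings of $f_j$. The $p$-th cyclotomic polynomial is irreducible over $\Q(\psi)$, so
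\begin{equation}\label{equal}
\hat f_i(\psi)=\hat f_j(\psi)\quad\text{for every sibling $f_i$ of $f_j$.}
\end{equation}
The second assertion follows.
\end{proof}

We call $U\subseteq G$ \emph{closed} if its complement is a union of tiles. Intersections of closed sets are closed, and if a tiling exists then every tile is closed. Fixing to $1$ the tiles disjoint from a closed set $U$ leaves exactly the rows in $U$.

Three tiles form a \emph{triangle} on $U$ if every point of $U$ lies in at least two of them and none of them contains $U$. A \emph{trace} on a subgroup $H$ is a nonempty intersection of $H$ with a tile.

\begin{lemma}\label{closed}
Let $S$ be ideal.
\begin{enumerate}
\item There is no triangle on a closed set.
\item If $H$ is a subgroup with $L(S+H)=H$, then $H$ is closed and every trace on $H$ is an ideal subset of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
A triangle on a closed set gives the nonideal minor $C_3^2$. For item 2, let $g\notin H$. There is $a\in S$ with $a-g\notin S+H$, and the tile $S+g-a$ contains $g$ and misses $H$. So $H$ is closed. Keeping the rows in $H$ and the $H$-translates of one tile, we obtain the circulant matrix of its trace as a minor.
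\end{proof}

\section{Properties of the tilings of an ideal set}

In this section $S$ is ideal. A \emph{level} is a pair $\lambda=(p,\alpha)$ with $1\leq\alpha\leq e_p$. The levels of $p$ are ordered by $\alpha$, and $(p,e_p)$ is the \emph{top} level. We put $h_\lambda=p^{\alpha-1}\in G_p$. The \emph{digit} of $g$ at $\lambda$ is the coefficient of $p^{\alpha-1}$ in the base $p$ expansion of its $p$-coordinate.

The level $\lambda$ is \emph{fixed} if $\hat S$ vanishes on the characters of order $p^\alpha$, and \emph{free} otherwise. Let $\Tb$ be the set of elements with digit $0$ at every fixed level. This is the standard complement of Coven and Meyerowitz \cite{CM}, in the notation of \cite{LL}. It is a tiling when $S$ satisfies their condition (T2), which we now derive from idealness.

\begin{lemma}
$\Tb$ is a tiling.
\end{lemma}

\begin{proof}
Call $m>1$ \emph{fixed} if $m=\prod p^{\alpha_p}$, with distinct primes and all levels $(p,\alpha_p)$ fixed. We have $|\Tb|=s$, and the transform of $\Tb$ vanishes on each nontrivial character whose order is not fixed. So it suffices to show that $\hat S$ vanishes at every fixed order $m$. We use induction on the number of primes dividing $m$. For one prime this is the definition.

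Let $m=m'q^\beta$ with $m'>1$ and $q\nmid m'$. Let $Y$ be the set of elements with digit $0$ at the levels $(p,\alpha_p)$ of $m'$. Apart from the trivial character, $\hat Y$ is supported on fixed orders dividing $m'$. By induction, a multiple of $Y$ lies in $F$, so $Y$ contains a tiling $T$.

Let $\chi'$ and $\psi$ have orders $m'$ and $q^\beta$. The values of $\chi'$ on $Y$ are products $\prod_p\zeta_p^{i_p}$, where $\zeta_p$ has order $p^{\alpha_p}$ and $0\leq i_p<p^{\alpha_p-1}$. They are linearly independent over $\Q(\psi)$. Thus $\hat T(\chi'\psi)=0$ would imply $\hat T(\psi)=0$, contradicting Lemma \ref{known} item 2. Hence $\hat S(\chi'\psi)=0$.
\end{proof}

Let $\lambda=(p,\alpha)$ be fixed. A set $V\subseteq\Tb$ is \emph{$\lambda$-movable} if $S+V$ is invariant under $h_\lambda$. Equivalently, replacing $V$ by $V+h_\lambda$ in $\Tb$ gives a tiling. Shifts of this kind appear in \cite{Sz}. The $\lambda$-movable sets form a Boolean algebra, which we describe by means of a graph.

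Let $D_\lambda$ be the set of orders $o$, prime to $p$, of elements of $\Tb-\Tb$, such that $S-S$ has an element of order $o\cdot\ord(h_\lambda)$. For $o\in D_\lambda$, join $t,t'\in\Tb$ by an \emph{$o$-edge} if $t\equiv t'\pmod{p^\alpha}$ and the part of $t-t'$ outside $G_p$ has order $o$. Loops are allowed. Let $\Gamma_\lambda$ be the graph of all these edges.

If $S+t+h_\lambda$ meets $S+t'$, then $tt'$ is an edge. Indeed, if $t\not\equiv t'\pmod{p^\alpha}$, then $t+h_\lambda-t'\in S-S$ would have the same order as $t-t'$, against Sands' condition. In particular, $D_\lambda\neq\emptyset$.

The graph of the $o$-edges is regular. Each of its components is the direct product of a complete graph with loops and, for each prime $q\mid o$, a complete $q$-partite graph. This product is connected because at most one factor is bipartite \cite{Wei}. It is not bipartite if $o$ is odd. The vertex sets of these components are the sets $\Tb\cap(t+H_o+\langle ph_\lambda\rangle)$. So the components of $\Gamma_\lambda$ are the sets $\Tb\cap(t+B_\lambda)$, $t\in\Tb$, where
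\[
B_\lambda=\langle ph_\lambda\rangle+\sum_{o\in D_\lambda}H_o .
\]
We put $K_\lambda=\Tb\cap B_\lambda$.

\begin{lemma}\label{move}
Let $\lambda=(p,\alpha)$ be a fixed level.
\begin{enumerate}
\item The $\lambda$-movable sets are the unions of components of $\Gamma_\lambda$.
\item Every tiling contained in $\Tb+\{0,h_\lambda\}$ equals $(\Tb\setminus V)\cup(V+h_\lambda)$ for some $\lambda$-movable $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V$ is a union of components, then $S+V+h_\lambda$ misses $S+(\Tb\setminus V)$, so $V$ is movable. The converse is Sands' condition for the shifted tiling.

Let $U\cup(V+h_\lambda)$ be a tiling with $U,V\subseteq\Tb$. If $p$ is odd, the digit $2$ does not occur at $\lambda$. By Lemma \ref{slab}, $V$ is movable, and shifting it back shows that $U$ and $V$ partition $\Tb$.

If $p=2$, Sands' condition shows that the neighbors of $V$ lie in $\Tb\setminus U$, which has $|V|$ elements. The graph $\Gamma_\lambda$ is regular and has no bipartite component. Hence $V$ is a union of components and $U=\Tb\setminus V$.
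\end{proof}

The half-integral point in the next proof is modeled on the box of Popescu and Rohrlich \cite{PR}.

\begin{lemma}\label{sat}
For every fixed level $\lambda=(p,\alpha)$, the set $S+K_\lambda$ is invariant under $B_\lambda+\langle h_\lambda\rangle$.
\end{lemma}

\begin{proof}
Put $K=K_\lambda$. Invariance under $h_\lambda$ follows from Lemma \ref{move}. Let $q\neq p$ be a prime dividing $|B_\lambda|$. Then $B_\lambda\cap G_q$ is generated by $u=h_{(q,\gamma)}$ for some free level $(q,\gamma)$. If there is no fixed level above it, then $K+u=K$.

Otherwise, let $\mu=(q,\beta)$ be the first fixed level above $(q,\gamma)$. Since $K+\langle h_\mu\rangle$ is invariant under $u$, it suffices to prove that $K$ is $\mu$-movable. Put
\[
T_0=\{t\in\Tb: t\equiv0 \ (\mathrm{mod}\ q^{\beta-1})\},\qquad T_1=T_0+u\subseteq\Tb,\qquad K'=K\cap T_0 .
\]
The sets $T_0$ and $T_1$ are $\mu$-movable by Lemma \ref{slab}. As $K$ is a union of translates of $K'$, we only need to show that $K'$ is $\mu$-movable.

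Let $f=(X^0-X^{h_\lambda})(X^0-X^{h_\mu})K'$. Lemma \ref{slab}, applied to $(X^0-X^{h_\lambda})K$, gives $Sf=0$. Hence
\[
\tfrac12\left((X^0+X^{h_\lambda+h_\mu})\Tb-f\right)\in F .
\]
The support of this point consists of $t+h_\lambda$ and $t+h_\mu$ for $t\in K'$, and of $t$ and $t+h_\lambda+h_\mu$ for $t\in\Tb\setminus K'$. Let $T$ be a tiling in this support.

At least one of $p,q$ is odd. By Lemma \ref{slab}, resetting the corresponding digit to $0$ turns $T$ into a tiling, to which Lemma \ref{move} item 2 applies. So $T$ has exactly one element in each set $t+\{0,h_\lambda\}+\{0,h_\mu\}$, $t\in\Tb$. Let $V$ be the set of those $t$ for which $h_\lambda$ is added. Then $h_\mu$ is added exactly on $V\triangle K'$. Moreover, $V$ is $\lambda$-movable if $q$ is odd, and $V\triangle K'$ is $\mu$-movable if $p$ is odd.

Suppose that $q$ is odd. Since $V$ is a union of components of $\Gamma_\lambda$, we have $V\cap T_1=(V\cap T_0)+u$, and $K'$ lies either inside or outside $V$. By Lemma \ref{slab}, any subset of $\Tb$ that is a translate of a slab of $T$ modulo $q^\beta$ is $\mu$-movable. This applies to $V\cap T_1$, and thus to $V\cap T_0$. It also applies to $(V\cap T_0)\setminus K'$ if $K'\subseteq V$, and to $T_0\setminus(V\cup K')$ if $K'\cap V=\emptyset$. In both cases $K'$ is $\mu$-movable.

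Suppose that $q=2$. Take $o\in D_\lambda$ divisible by $\ord(u)$. Adding $\pm h_\mu$ does not change the order of the difference along an $o$-edge. So, by Sands' condition for $T$, no $o$-edge leaves $V$. Again $V\cap T_1=(V\cap T_0)+u$. The set $V\cap T_1=(V\triangle K')\cap T_1$ is $\mu$-movable, and thus so is $V\cap T_0$. Then $K'$, the symmetric difference of $V\cap T_0$ and $(V\triangle K')\cap T_0$, is $\mu$-movable.
\end{proof}

\section{A common period of the tilings}

In this section $n>1$ and $S$ is reduced and ideal. We assume the induction hypothesis
\begin{equation}\label{ind}
\text{every ideal subset of a cyclic group of order less than $n$ is elementary.}
\end{equation}

\begin{lemma}\label{conn}
Let $\lambda=(p,\alpha)$ be fixed. Suppose that $p$ is odd, or that $p=2$, $\alpha<e_2$ and the top level of $2$ is fixed. Then $K_\lambda=\Tb$. In particular, no level below $\lambda$ is free.
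\end{lemma}

\begin{proof}
Suppose that $K=K_\lambda\neq\Tb$. Then $H=L(S+K)$ is a proper subgroup, and by Lemma \ref{sat} it contains $K$ and $h_\lambda$. It follows that $S+H=S+K$, $L(S+H)=H$ and $\Tb\cap H=K$.

Every trace $P$ on $H$ satisfies $PK=H$. So all traces have size $|H|/|K|$, which is the product of the primes of the fixed levels $\mu$ with $h_\mu\in H$. By Lemma \ref{closed} and (\ref{ind}), they are elementary. Their stabilizers have trivial intersection, since $S$ is reduced. Hence there is a trace
\[
P=L+\{0,d,\dots,(j-1)d\}\quad\text{with }p\nmid|L| .
\]
If $p=2$, then $4$ divides $|P|$ and $P$ has type $(8,4)$. If $p$ is odd, then $p=j=3$.

If $P$ has type $(8,4)$ or $(9,3)$, then $H_p\subseteq K$. Indeed, let $\chi$ be a character of $H$ of order $|H\cap G_p|$. It is trivial on $L$, and $\chi(d)$ has order $8$ or $9$. So $\hat P(\chi)\neq0$ and $\hat K(\chi)=0$. Up to a positive factor, $\hat K(\chi)$ is the product of the sums $\sum_{i=0}^{p-1}\chi(h_\mu)^i$ over the free levels $\mu$ of $p$ with $h_\mu\in H$. Only the top level gives a zero sum, so this level is free. This rules out $p=2$. From now on $p=j=3$, and we find a triangle on a closed set.

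Suppose that some trace $P'$ has length different from $3$. Comparing sizes gives $H_3\subseteq L(P')\subseteq L+H_3$. As $P'K=H$, we have $H_3\not\subseteq K$, so $P$ has type $(6,3)$. Thus $P$ contains exactly two of the three cosets of $L$ in $L+H_3$. The set $L(P')$ is closed, being the intersection of the translates of $P'$ that contain $0$. Tiles with traces $P+h$, $h\in H_3$, form a triangle on it.

So all traces have length $3$. Their stabilizers are then equal, hence trivial. A trace of type $(6,3)$ has a difference of order $3$, which implies $H_3\not\subseteq K$. Therefore all traces have the same type. If two of them are not translates of each other, their type is $(9,3)$, and we may take them to be $P=\{0,d,2d\}$ and $P'=\{0,2d,4d\}$. Tiles with traces $P-d$, $P+d$ and $P'$ form a triangle on the closed set $P$.

So every trace is a translate of $P=\{0,d,2d\}$. The set $S'=(S+H)/H$ tiles $G/H$, has trivial stabilizer and has at least two points. Consider a minimal subset of $S'$ that is closed with respect to $S'$ and has at least two points. It has exactly two points, because some translate of $S'$ splits it into two nonempty closed sets.

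We obtain cosets $U_1,U_2$ of $H$ with closed union and $S\cap U_i=z_i+P$. For each of them there is a tile that meets it and misses the other. The $H$-translates of these two tiles show that
\[
U=\{z_1+2d\}\cup(z_2+\{d,2d,3d\})
\]
is closed. The tiles $S$ and $S+2d$, together with a tile meeting $U_1\cup U_2$ in $z_2+\{d,2d,3d\}$, form a triangle on $U$. In every case we contradict Lemma \ref{closed}.
\end{proof}

Thus the fixed levels of an odd prime $p$ are its $\kappa_p$ lowest levels, for some $\kappa_p\geq0$. Put $\Theta_p=p^{\kappa_p}G_p$ and $\Theta=\sum_{p\text{ odd}}\Theta_p$, so that $\Tb=(\Tb\cap G_2)+\Theta$. We distinguish two cases.

\begin{description}
\item[Case A:] $n$ is odd or the top level of $2$ is free. Put $N=\{0\}$. A vector is \emph{admissible} if the $2$-coordinates of its support lie in $\Tb\cap G_2$.
\item[Case B:] the top level $\tau$ of $2$ is fixed. Put $N=\{0,h_\tau\}$. Every vector is \emph{admissible}. By Lemma \ref{conn}, the other fixed levels of $2$ are its lowest levels. The set $K_\tau$ is a subgroup of $\Theta$, and it is nontrivial because $S+h_\tau\neq S$.
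\end{description}

A bar denotes the image in $G/N$. In both cases, the images of two admissible translates of $\Tb$ are equal or disjoint sets.

\begin{lemma}\label{regular}
If $T$ is an admissible tiling, then $\overline T$ is a translate of $\overline{\Tb}$.
\end{lemma}

\begin{proof}
For odd $p$, let $J_p(x)$ be the set of residues modulo $p^{\kappa_p}$ in the support of $x$. The \emph{width} of $x$ is the sum of $|J_p(x)|$ over the odd primes dividing $n$. Let $T$ be a counterexample of minimum width. By Remark \ref{face}:
\begin{quote}
$(*)$ If $x\in F$ is admissible and has smaller width than $T$, then $\bar x$ is a convex combination of pairwise disjoint translates of $\overline{\Tb}$.
\end{quote}

\emph{Step 1: some $J_p(T)$ has at least two elements.}
Otherwise we may assume that $T\subseteq G_2+\Theta$. In Case A this gives $T=\Tb$.

In Case B, a trace $P$ on $G_2+\Theta$ tiles this subgroup with $T$, and $|P|$ is a power of $2$. By Lemma \ref{known} item 3, the projection of $P$ to $G_2$ also tiles it with $T$. So $T$ projects onto $\Theta$.

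Suppose that the digits of $T$ are not constant at some fixed level $\lambda\neq\tau$ of $2$, and take the lowest one. The elements with digit $0$ and those with digit $1$ project to two nonempty sets that cover $\Theta$. Since $K_\lambda=\Tb$, the elements with order in $D_\lambda$ generate $\Theta$. Hence some difference between the two sets has its order in $D_\lambda$, against Sands' condition. So a translate of $T$ lies in $\Tb+N$, and by Lemma \ref{move} it is not a counterexample.

\smallskip
Fix an odd $p$ with $|J_p(T)|\geq2$. Put $\kappa=\kappa_p$, $\lambda=(p,\kappa)$ and $h=h_\lambda$. Slabs are now taken modulo $p^\kappa$.

\smallskip
\emph{Step 2: $\overline T$ is invariant under $\Theta_p$.}
For a slab $T_j$, put $f=(X^0-X^{ph})T_j$. Then $Sf=0$ by Lemma \ref{slab}. Let $x$ be the average of the admissible translates of $\Tb$ that have residue $j$ at $p$ and a residue in $J_q(T)$ at every other odd prime $q$. Its support contains that of $f$, so $(*)$ applies to $x+\theta f$ for small $\theta>0$. Hence $\bar f$ is invariant under $\Theta_p$. It has sum zero on each coset of $\Theta_p$, so $\bar f=0$.

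\smallskip
\emph{Step 3: there is a set $U$ with $\emptyset\neq U\subsetneq\Tb$ such that $\overline S\,\overline U$ is invariant under $h$.}
By Step 2, $\overline T$ is the pullback of an integer vector on $G/(N+\Theta_p)$. The sum of this vector is $s/|\Theta_p|$, which is prime to $p$, and its product with the image of $S$ is $|N|\uno$. Apply Lemma \ref{known} item 3 repeatedly, until only one residue modulo $p^\kappa$ is left. Let $f$ and $f^*$ be the last two vectors of this sequence, pulled back to $G/N$.

Then $f$ has at least two nonzero slabs, all siblings, and $f^*$ is the sum of translates of these slabs by elements of $G_p$. The pullback of $f^*/|N|$ to $G$ satisfies the hypotheses of $(*)$. Since $f^*$ is integer, it is a single translate of $\overline{\Tb}$. So a nonzero slab of $f$ is a translate of $\overline U$ for some $\emptyset\neq U\subsetneq\Tb$.

Let $\chi=\zeta\psi$ be a character of $G/N$, decomposed as in Lemma \ref{slab}, with $\hat S(\chi)\neq0$ and $\chi(h)\neq1$. If $\zeta$ has order greater than $p^\kappa$, then $\hat U(\chi)=0$ by invariance under $\Theta_p$. Otherwise, by (\ref{equal}), the transforms of the $p$ sibling slabs have a common value $c$ at $\psi$. Now $\hat f^*(\chi)=0$ gives $pc=0$, so again $\hat U(\chi)=0$. This completes Step 3.

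\smallskip
In Case A the set $U$ is $\lambda$-movable, contradicting Lemma \ref{conn}.

\smallskip
\emph{Step 4: Case B.}
By Step 3, the preimage of $(\overline{\Tb}\setminus\overline U)\cup(\overline U+h)$ supports a point of $F$, so it contains a tiling. By Lemma \ref{slab}, we can shift back the part of this tiling with digit $1$ at $\lambda$. By Lemma \ref{move}, the result is a tiling $\{t^*: t\in\Tb\}$, where $t^*=t+\epsilon(t)h_\tau$ and $\epsilon:\Tb\to\{0,1\}$ is invariant under $K_\tau$.

Let $\mathcal A$ be the Boolean algebra of sets $V\subseteq\Tb$ such that $S+V^*$ is invariant under $h$. It contains $U$, and translations by $K_\tau$ preserve it. If $V\in\mathcal A$ is invariant under $K_\tau$, then $S+V^*=S+V$. Such a $V$ is $\lambda$-movable, so it is $\emptyset$ or $\Tb$. Thus $K_\tau$ permutes the atoms of $\mathcal A$ transitively. There are at least two atoms, so there are an odd prime $q$ and an element $c\in K_\tau\cap G_q$ that fixes no atom.

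Choose $o\in D_\lambda$, divisible by $|\Theta_q|$ if $q\neq p$. This is possible because $K_\lambda=\Tb$. There is an $o$-edge $t_1t_2$ such that $t_1^*-t_2^*$ has the same order as $t_1-t_2$. Indeed, if $o$ is even, then $4\mid o$ because $\tau$ is fixed, and any edge will do. If $o$ is odd, the $o$-edges form a non bipartite graph, so one of them has $\epsilon(t_1)=\epsilon(t_2)$.

Since $q$ is odd, after possibly replacing $c$ by $-c$, the points $t_1$ and $t_2+c$ are also joined by an $o$-edge with this property. Shifting the atom of $t_1$ by $h$ in the tiling $\{t^*\}$ gives a tiling. By Sands' condition, this atom contains both $t_2$ and $t_2+c$. So $c$ fixes it, a contradiction.
\end{proof}

\begin{theorem}\label{period}
Under the assumptions of this section, there is a subgroup of prime order under which every tiling is invariant.
\end{theorem}

\begin{proof}
In Case B, every tiling has a translate in $\Tb+N$. By Lemma \ref{move}, it is invariant under $K_\tau\neq\{0\}$. If $n$ is odd, every tiling is a coset of $\Theta$, which is nontrivial because $S\neq G$.

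Consider Case A with $n$ even. Let $T_j$ be a slab modulo $2^{e_2-1}$ of any tiling, and put $f=(X^0-X^{n/2})T_j$. Then $Sf=0$ and, after a translation, $f$ is admissible. Adding a small multiple of $f$ to the average of the admissible translates of $\Tb$ gives an admissible point of $F$. By Lemma \ref{regular}, this point is invariant under $n/2$, and hence so is $f$. Thus $f=0$, and every tiling is invariant under $H_2$.
\end{proof}

\section{The $(s+1)$-inequalities of $Q(A(S))$}

In this section $S$ is ideal, $k\geq4$, and every tiling is invariant under a subgroup $H$ of prime order $p$. Unless stated otherwise, cosets are cosets of $H$. We write $f\equiv f'$ if $f-f'$ is constant on each coset, and we put $\check S=\{-a:a\in S\}$.

The elements of $S$ lie in different cosets. By Remark \ref{face}, $Sf=0$ implies $f\equiv0$. So multiplication by $S$ has an inverse $S^{-1}$ on the space $E$ of vectors with sum zero on every coset.

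A \emph{lift} of a set is obtained by replacing each element by an element of the same coset. For a lift $W$ of $S$, put $y_W=X^0+S^{-1}(W-S)$, so that $Sy_W=W$.

\begin{lemma}\label{ineq}
If $W$ is a lift of $S$ and $W'$ is a lift of $\check S$, then $y_WW'\geq-\uno$.
\end{lemma}

\begin{proof}
Every cover is a tiling or has at least $s+1$ elements. Every tiling meets $\check S$, and hence each lift of $\check S$. So inequality (\ref{splus}) for the set $\check W=\{-w:w\in W\}$ is valid for $Q(A(S))$. As $S$ is ideal, it holds for all $x\geq0$ with $Sx\geq\uno$.

By linear programming duality and the reflection $g\mapsto-g$, there is $y\geq0$ with $Sy\leq\uno+W$ and $|y|\geq s+1$. Adding the entries shows that $Sy=\uno+W$. Then $z=y-y_W$ satisfies $Sz=\uno$. Hence $z\equiv0$. Also $\check Sz=\uno$, since the transforms of $S$ and $\check S$ are complex conjugates. So $W'z=\uno$, and $y_WW'=yW'-\uno\geq-\uno$.
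\end{proof}

Fix $h\in H\setminus\{0\}$ and put
\[
u=S^{-1}(X^h-X^0).
\]
The \emph{spread} of a coset is the difference between the largest and the smallest entry of $u$ on it. At least two cosets have positive spread, since otherwise $Su$ would be nonzero on $k$ cosets.

\begin{lemma}\label{spread}
Every coset disjoint from $\check S$ has spread less than $1$.
\end{lemma}

\begin{proof}
Let $g\notin\check S+H$, $h'\in H$ and $v=(X^{h'}-X^0)u$. We must show that $|v(g)|<1$. For $\epsilon\in\{1,-1\}^S$, let $W_\epsilon$ be the lift of $S$ that replaces $a$ by $a+h$ when $\epsilon_a=1$. Let $W'_\epsilon$ be the lift of $\check S$ that replaces $-a$ by $-a+h'$ when $\epsilon_a=1$.

The four numbers $(y_{W_{\pm\epsilon}}W'_{\pm\epsilon})(g)$ are at least $-1$. Their sum is the entry of $(X^0+X^h)(X^0+X^{h'})\check S$ at $g$, which is $0$. Therefore
\[
\Phi(\epsilon)=\big((y_{W_\epsilon}-y_{W_{-\epsilon}})(W'_\epsilon-W'_{-\epsilon})\big)(g)=\sum_{a,b\in S}\epsilon_a\epsilon_b\,v(g-a+b)
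\]
lies in $[-4,4]$. Moreover, $\sum_{a,b}v(g-a+b)=(S\check Sv)(g)=0$.

Choose $\epsilon$ uniformly among the vectors with $\lfloor k/2\rfloor$ positive entries. For $a\neq b$, the mean of $\epsilon_a\epsilon_b$ is a negative number $-\rho$ that does not depend on $a,b$. The diagonal terms add up to $kv(g)$, so the mean of $\Phi$ is $k(1+\rho)v(g)$. Hence $|v(g)|<4/k\leq1$.
\end{proof}

\begin{lemma}\label{integer}
For every $a\in S$ there is a cover $x^a$ with
\[
Sx^a=\uno+S+X^a(X^h-X^0)\qquad\text{and}\qquad X^au\equiv x^a-X^0 .
\]
\end{lemma}

\begin{proof}
Let $W$ be the lift that only replaces $a$ by $a+h$, so that $y_W=X^0+X^au$. For small $\theta>0$, the point $\frac1k\uno+\theta y_W$ lies in $Q_R(A(S))$ and has slack $\theta W$. So there is a cover $x^a$ whose slack $Sx^a-\uno$ is nonzero and supported on $W$. The product of this slack with a tiling $T$ is constant, and $WT=\uno$. Hence the slack is $j_aW$ for an integer $j_a\geq1$, and
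\begin{equation}\label{ja}
X^au\equiv x^a/j_a-X^0 .
\end{equation}
We must show that $j_a=1$. By (\ref{ja}), the coset $-a+H$ has spread at least $1-1/j_a$, and every other coset has spread $0$ or $1/j_a$. If some $j_b$ is $1$, then all spreads are integers, and every $j_a$ is $1$.

Suppose that no $j_a$ is $1$. For $a\neq b$ we get $0<1-1/j_a\leq1/j_b$, so every $j_a$ is $2$. The spread of $-a+H$ is then $\frac12$, which forces $x^a\cap H=\{0\}$. Adding (\ref{ja}) over $a\in S$, we find that $X^h+(\frac k2-1)X^0$ is constant on $H$. So $p=2$, $k=4$, and the entries of $u$ lie in $\{0,\pm\frac14\}$.

Let $R=\Z[X]/(X^{n/2}+1)$, and identify $f\in E$ with $\sum_{0\leq g<n/2}f(g)X^g$. Then $w=-4u$ lies in $R\setminus2R$, and $Sw=4$. Put $e=e_2$. Since $k=4$ and $H_2\subseteq\Tb$, the set $\Tb$ contains $2^{e-1}G$. So the elements of $S$ are distinct modulo $2^{e-1}$.

The $2$-adic completion of $R$ is a product of discrete valuation rings $\mathcal O[\zeta]$. Here $\mathcal O$ is unramified over the $2$-adic integers, $\zeta$ is a root of unity of order $2^e$, and $X$ maps to $\zeta$ times a unit of $\mathcal O$. The powers $\zeta^i$, $0\leq i<2^{e-1}$, are a basis over $\mathcal O$. Hence in each factor $S$ is not divisible by $2$, and so $w=4/S$ is. Thus $w\in2R$, a contradiction.
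\end{proof}

\begin{theorem}\label{ap}
Under the assumptions of this section, $S$ is an arithmetic progression.
\end{theorem}

\begin{proof}
By Lemma \ref{integer}, every spread is $0$ or $1$. Let $\ell\geq2$ be the number of cosets of spread $1$. By Lemma \ref{spread}, they all meet $\check S$. Let $M$ be the set of points of these cosets where $u$ takes the larger value, so that $u\equiv M$.

If $0\notin x^a$, then $x^a\cap H=\emptyset$, because the spread of $-a+H$ is at most $1$. If this held for every $a$, then $X^h+(k-1)X^0$ would be constant on $H$, which is false. So $z=x^a-X^0$ is nonnegative for some $a$. From $z\equiv X^aM$ we get $z\geq X^aM$. The entries of $Sz=\uno+X^a(X^h-X^0)$ on $a+H$ add up to $p$, while those of $SX^aM$ add up to $|M|$. Hence $|M|\leq p$.

Replacing $h$ by $-h$ turns $u$ into $-X^{-h}u$. The same argument then gives $\ell p-|M|\leq p$. Thus $\ell=2$.

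Write $u=u_1+u_2$, with $u_i$ supported on a coset $g_i+H$. For all $a\in S$ but one, $Su$ vanishes on $a+g_1+H$, and so $X^au_1=-X^{a'}u_2$ for some $a'\in S$. Since $p$ is prime, $u_2$ has no nonzero period. Hence $d=a'-a$ does not depend on $a$, and $a+d\in S$ for all but at most one $a\in S$.

Moreover, $X^h-X^0=S(X^0-X^d)u_2$ has sum zero on $\langle d\rangle$, so $H\subseteq\langle d\rangle$. Therefore $S$ contains no coset of $\langle d\rangle$, and it is a single progression with difference $d$.
\end{proof}

\section{The ideal circulant matrices}

The case $k=3$ can be settled directly.

\begin{lemma}\label{three}
Every reduced ideal set $S=\{a_1,a_2,a_3\}$ is an arithmetic progression.
\end{lemma}

\begin{proof}
By Lemma \ref{known}, $\hat S$ vanishes at some order $3^\alpha$. Then the $a_i$ agree modulo $3^{\alpha-1}$ and are distinct modulo $3^\alpha$. As $S$ is reduced, $\alpha=1$.

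Suppose that $S$ is not a progression, so that $S+S$ has six elements. After a reflection, the rows of $A(S)$ are the translates of $S$. Fix to $1$ the variables outside $S+S$, and to $0$ those of $2a_1,2a_2,2a_3$. The rows $S+a_i$ give $C_3^2$. Since the minor is ideal, some translate $S+g\subseteq S+S$ contains two of the elements $2a_i$, say $2a_1=a_i+g$ and $2a_2=a_j+g$.

Reducing modulo $3$, the pair $(i,j)$ is $(3,2)$, $(1,3)$ or $(2,1)$. In the last case, $a_3+g=a_3+2a_1-a_2$ equals $2a_3$ or $a_1+a_2$. Each possibility gives $2a_1=a_2+a_3$ or $2a_2=a_1+a_3$, a contradiction.
\end{proof}

We can now prove the classification.

\begin{theorem}\label{main}
For every $n$ and every nonempty $S\subseteq\Z_n$, the circulant matrix $A(S)$ is ideal if and only if $S$ is elementary.
\end{theorem}

\begin{proof}
Elementary sets are ideal by Theorem \ref{cn}. For the converse we use induction on $n$. We may assume that $S$ is reduced and $n>1$, so that $2\leq k\leq n-1$. Then $S$ is an arithmetic progression. This is clear for $k=2$, it is Lemma \ref{three} for $k=3$, and it follows from Theorems \ref{period} and \ref{ap} for $k\geq4$. The difference of the progression generates $\Z_n$. So $A(S)$ is isomorphic to $C_n^k$, and Theorem \ref{cn} applies.
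\end{proof}

In particular, idealness of a circulant matrix can be decided in polynomial time. An ideal circulant matrix without repeated columns has at most four ones in each row.

The closed neighborhood matrix of a circulant graph is $A(S)$ with $0\in S=-S$. An elementary set with these properties has length $1$ or $3$. Hence:

\begin{corollary}
The linear relaxation of the dominating set polytope of a connected circulant graph is integral if and only if the graph is complete, or is obtained from a cycle of length $6$ or $9$ by replacing the nodes with cliques of the same size.
\end{corollary}

Theorem \ref{main} does not extend unchanged to other abelian groups. For $S=\{000,100,010,001\}\subset\Z_2^3$, the rows of $A(S)$ are, up to isomorphism, the vectors $(y,\uno-y)$ with $y\in\{0,1\}^4$ of even weight. This matrix is ideal, by the description of the parity polytope \cite{Jer} and the characterization of ideal cuboids \cite{ACGL}. It is not isomorphic to $C_8^4$, since no two of its rows share three ones. We leave open the classification over all abelian groups, and that of the minimally nonideal circulants with an arbitrary first row.

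\end{document}
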